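\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\EE}{\mathscr{E}}

\begin{document}
\title{Sharp Exponents for the Stability of Quadratic BSDEs\\
and for the Nonlinear Girsanov Transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang, Lyons and Qian (2010) solved a class of quadratic BSDEs by a
nonlinear Girsanov transformation, and obtained scalar uniqueness by a
second change of measure. We ask how integrable such densities are, and
how strongly a solution can react when its terminal value is changed on
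a rare event. For every scalar $C^1$ driver $g(z)$ with $g(0)=0$ and
gradient of linear growth, an explicit integral gives the oscillation of
the terminal values below which the solution map is Lipschitz in $L^q$,
and above which it is not. For scalar drivers $z\cdot f(t,z)$, with $f$
$C_1$-Lipschitz, $f(t,0)=0$ and terminal values bounded by $M$, the
initial value is Lipschitz in $L^q$ for $q>e^{2C_1M}$ and H\"older in
$L^1$ with exponent $e^{-2C_1M}$. Neither exponent can be improved in this
class, even for smooth Markovian data. For systems with driver $zf$ and
$|f|\le C_1|z|$, we find the integrability threshold of the Girsanov
density; it is optimal for two or more equations with path-dependent data.
Finally we compute the exact stability exponent of the exponential
indifference price in a market with constant coefficients, for bounded
claims on a tradeable and a nontradeable asset.
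\end{abstract}

\section{Introduction}

Backward stochastic differential equations (BSDEs) with quadratic growth
were first solved by Kobylanski \cite{Kob}, and they are now a standard
tool for utility maximization in incomplete markets \cite{HIM}. Liang,
Lyons and Qian \cite{LLQ} singled out the $R^n$-valued equations
\begin{equation}\label{system}
dY_t=-h(t,Y_t,Z_t)dt-Z_tf(t,Y_t,Z_t)dt+Z_tdW_t,
\end{equation}
whose quadratic term can be absorbed into a change of measure. For
Lipschitz $h,f$ and bounded Lipschitz terminal data $\phi(W_T)$ they
constructed weak solutions, and Cheridito and Nam \cite{CN} later obtained
strong ones. For $n=1$, a second change of measure is used in \cite{LLQ} to
compare two solutions. The method is then applied to a portfolio problem
whose claim depends on two assets, where the Cole-Hopf transformation is
not available. Each of these steps needs a stochastic exponential to be
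uniformly integrable.

In this paper we ask how close to singular these changes of measure can
be. In terms of the equation the question reads: \emph{if two bounded
terminal values agree outside an event of probability $\delta$, how far
apart can the two solutions be?}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration
$\{\F_t\}$, and let $\K_\ell$ be the set of $\F_T$-measurable random
variables with values in $[0,\ell]$. We consider first the scalar BSDE
\begin{equation}\label{bsde}
Y_t=\xi+\int_t^Tg(s,Z_s)ds-\int_t^TZ_s\cdot dW_s,\qquad \xi\in\K_\ell .
\end{equation}
Solutions always have bounded $Y$, and $(\bar Y,\bar Z)$ denotes the solution
with terminal value $\bar\xi$. By translation, the bound $|\xi|\le M$
corresponds to $\ell=2M$. We write $\|\cdot\|_q$ for the $L^q$-norm.

It is known that $\xi\mapsto Y_0$ is Lipschitz in $L^q$ on $\K_\ell$ for
\emph{some} finite $q$; see Ankirchner et al \cite{AIR}, Briand and
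Confortola \cite{BC}, and Delbaen and Tang \cite{DT} for the linear
theory. The exponent comes from the reverse H\"older inequality for
$BMO$-martingales \cite[Theorem 3.1]{Kaz}. With the usual $BMO$ bound on
$Z$, it is doubly exponential in $\ell$. Kramkov and Pulido
\cite[Theorem 2.1]{KP} reach any given $q>1$, also for systems, provided
the $BMO$-norms are small enough. We know of no earlier determination of
the exact exponent at a given size of the data.

An analogy from complex analysis suggests what to look for. It was long
known that the Jacobian of a $K$-quasiconformal map of the plane is
integrable to some power greater than one. Astala \cite{Ast} proved that
it is locally in weak $L^{K/(K-1)}$, so that a set of area $\delta$ has an
image of area $O(\delta^{1/K})$. We will meet the same picture, with a
Girsanov density in place of the Jacobian. Our first result covers general
drivers.

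\begin{condition}\label{C1}
The driver $g=g(z)$ is deterministic and of class $C^1$, with $g(0)=0$
and $|\nabla g(z)|\le C_0(1+|z|)$.
\end{condition}

For conjugate exponents $p,q\in(1,\infty)$ and $w\in R$, put
\begin{equation}\label{Lambda}
\Lambda_p(z,w)=w^2|z|^2-2w\big(p\,z\cdot\nabla g(z)-g(z)\big)
+p(p-1)|\nabla g(z)|^2,
\end{equation}
and, with the convention $1/0=\infty$,
\[
H_p(w)=\limsup_{|z|\to\infty}\frac{\Lambda_p(z,w)}{|z|^2},\qquad
\ell_*(q)=\int_{-\infty}^{\infty}\frac{dw}{H_p(w)^+}\in(0,\infty].
\]

\begin{theorem}\label{T1}
Suppose Condition \ref{C1} holds, and let $1<q<\infty$.

(1) If $\ell<\ell_*(q)$, there is a constant $C$ such that
\[
\Big\|\sup_{t\le T}|Y_t-\bar Y_t|\Big\|_q\le C\|\xi-\bar\xi\|_q,
\qquad\text{for all }\xi,\bar\xi\in\K_\ell .
\]

(2) If $\ell>\ell_*(q)$, there is $\xi\in\K_\ell$ such that
$|Y_0-\bar Y_0|/\|\xi-\bar\xi\|_q$ is unbounded as $\bar\xi$ ranges over
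$\K_\ell\setminus\{\xi\}$.
\end{theorem}

For the drivers that arise in \cite{LLQ} and in finance we can also settle
the critical case, and the extremal terminal values can be taken
Markovian.

\begin{condition}\label{C2}
The driver $g(t,z)$ is predictable, and one of the following holds.

(a) $g$ is $C^1$ in $z$, $g(t,0)=0$, $\nabla g(t,0)=0$, and for constants
$\alpha<\beta$ the function $g-\frac\alpha2|z|^2$ is convex and
$g-\frac\beta2|z|^2$ is concave.

(b) $g(t,z)=z\cdot f(t,z)$, where $f(t,0)=0$ and $f$ is Lipschitz in $z$
with constant $C_1>0$. In this case we set $\beta=-\alpha=2C_1$.
\end{condition}

Define $K>1$, subject to $K\alpha<\beta$ and $\alpha<K\beta$, by
\begin{equation}\label{K}
\int_1^K\frac{(\beta-\alpha)(q+1)^2}{q\,(q\beta-\alpha)(\beta-q\alpha)}\,dq=\ell .
\end{equation}
On the permitted range the integrand is positive and its integral
diverges, so $K$ exists and is unique. In case (b),
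\[
K=e^{C_1\ell}=e^{2C_1M}.
\]

\begin{theorem}\label{T2}
(1) Under Condition \ref{C2} there is $C=C(\alpha,\beta,\ell)$ such that
\begin{equation}\label{lorentz}
|Y_0-\bar Y_0|\le C\int_0^\ell \PP(|\xi-\bar\xi|>s)^{1/K}ds,
\qquad\text{for all }\xi,\bar\xi\in\K_\ell .
\end{equation}
In particular $\xi\mapsto Y_0$ is H\"older with exponent $1/K$ in $L^1$,
and Lipschitz in $L^q$ for every $q>K$.

(2) Let $d\ge2$ and $g(z)=\frac12(\alpha z_1^2+\beta z_2^2)$. Consider only
terminal values $\phi(W_T)\in\K_\ell$ with $\phi\in C_c^\infty(R^d)$. There
is $c>0$ such that for every $\delta\in(0,1)$ two of them satisfy
\[
\|\xi-\bar\xi\|_1\le\delta,\qquad |Y_0-\bar Y_0|\ge c\,\delta^{1/K}.
\]
Moreover $\xi\mapsto Y_0$ is not Lipschitz in $L^K$ on this set.
\end{theorem}

\begin{remark}
The driver in (2) satisfies Condition \ref{C2}(a). When $\beta=-\alpha=2C_1$
it also satisfies (b), with $f(z)=C_1(-z_1,z_2,0,\dots,0)$, and the examples
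then meet Conditions 1 and 2 of \cite{LLQ}. The Lipschitz constants of the
functions $\phi$ are not uniformly bounded.
\end{remark}

For systems we determine the integrability of the nonlinear Girsanov
transformation itself. Given a bounded solution of (\ref{system}), set
\[
\frac{d\QQ}{d\PP}=\EE\Big(\int_0^\cdot f(t,Y_t,Z_t)\cdot dW_t\Big)_T ,
\]
where $\EE$ is the stochastic exponential. Then $d\PP/d\QQ$ is the density
whose uniform integrability is shown in \cite[Section 2.3]{LLQ}. Matrices
carry the Euclidean norm.

\begin{theorem}\label{T3}
Let $h=0$, $p>1$ and $\rho_*=2\big(\ln\frac p{p-1}-\frac1p\big)$.

(1) Suppose $|f(t,y,z)|\le C_1|z|$ and $C_1^2M^2<\rho_*$. Then every bounded
solution of (\ref{system}) with $|Y_T|\le M$, on any filtered probability
space, satisfies $E^{\QQ}[(d\PP/d\QQ)^p]\le C$, where $C$ depends only on
$p$ and $C_1M$.

(2) Suppose $C_1^2M^2>\rho_*$, $n\ge2$, $d=1$ and $f(z)=C_1|z|$. Then there
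is a solution adapted to $W$, with path-dependent terminal value, such that
$|Y|\le M$ and $E^{\QQ}[(d\PP/d\QQ)^p]=\infty$.
\end{theorem}

We do not decide the cases of equality in Theorems \ref{T1} and \ref{T3},
and we make no claim about the stability of systems.

The proof of the scalar results has three steps. The first identifies the
derivative of $\xi\mapsto Y_0$ with a Girsanov density $\Gamma$. The second
finds a function $v$ for which $\Gamma^pv(Y)$ is a supermartingale. This
leads to a Riccati equation, whose life span is $\ell_*(q)$. The third runs
the BSDE forwards to build terminal values on which the estimate fails. The
second step follows the method of special functions of Burkholder
\cite{Bur}; see Slavin and Vasyunin \cite{SV} for its use on $BMO$. Terminal
values defined by exit times go back to examples in \cite{Kaz}. Our Markovian
examples adapt the staircase laminates that Faraco \cite{Far} introduced for
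elliptic equations.

The paper is organized as follows. Section 2 proves Theorem \ref{T1},
Section 3 proves Theorem \ref{T2}, and Section 4 proves Theorem \ref{T3}.
Section 5 returns to the portfolio problem of \cite{LLQ}.

\section{Stability for $n=1$}

\subsection{Derivative of the solution map}

Let $g(t,z)$ be predictable, with $g(t,0)=0$ and
\[
|g(t,z)-g(t,\bar z)|\le C(1+|z|+|\bar z|)|z-\bar z|.
\]
Both of our conditions imply this. We use the following standard facts
\cite{Kob,HIM,BE,Kaz}. For bounded $\xi$, BSDE (\ref{bsde}) has a unique
solution with $Y$ bounded. The martingale $\int Z\cdot dW$ is in $BMO$, with
norm bounded in terms of $C$, $T$ and $\|\xi\|_\infty$. The exponential of a
$BMO$-martingale is a uniformly integrable martingale, and it is bounded in
some $L^r$, $r>1$, in terms of the $BMO$-norm.

Write $g(t,Z_t)-g(t,\bar Z_t)=b_t\cdot(Z_t-\bar Z_t)$ with
$|b|\le C(1+|Z|+|\bar Z|)$. Girsanov's theorem gives
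\begin{equation}\label{lin}
\bar Y_t-Y_t=E\Big[\EE\Big(\int_t^\cdot b\cdot dW\Big)_T(\bar\xi-\xi)\Big|\F_t\Big].
\end{equation}
Hence $Y$ stays in $[0,\ell]$ when $\xi\in\K_\ell$, and
\begin{equation}\label{sup}
\|Y-\bar Y\|_\infty\le\|\xi-\bar\xi\|_\infty .
\end{equation}
The same holds on subintervals of $[0,T]$. When $g$ is $C^1$ in $z$, we
attach to a solution the density
\[
\Gamma=\EE\Big(\int_0^\cdot\nabla g(t,Z_t)\cdot dW_t\Big).
\]
The next lemma is a form of the known differentiability of quadratic BSDEs
\cite{AIR}. We include its short proof.

\begin{lemma}\label{deriv}
Let $g$ be $C^1$ in $z$, let $\xi,\zeta$ be bounded, and let
$Y^s,Z^s,\Gamma^s$ correspond to the terminal value $\xi+s\zeta$. For
$A\in\F_t$, the function $s\mapsto E[1_AY^s_t]$ is Lipschitz and
differentiable, with derivative $E[1_A\,\zeta\,\Gamma^s_T/\Gamma^s_t]$.
\end{lemma}

\begin{proof}
Let $s'\to s$. By (\ref{sup}), $\|Y^{s'}-Y^s\|_\infty\le|s'-s|\|\zeta\|_\infty$.
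It\^o's formula for $(Y^{s'}-Y^s)^2$ and the $BMO$ bounds then give
$Z^{s'}\to Z^s$ in $L^2(dt\otimes\PP)$. In (\ref{lin}) we may take
\[
b=\int_0^1\nabla g\big(\cdot,Z^s+r(Z^{s'}-Z^s)\big)dr,
\]
which tends to $\nabla g(\cdot,Z^s)$ in $L^2(dt\otimes\PP)$. So the
exponentials in (\ref{lin}) tend to $\Gamma^s_T/\Gamma^s_t$ in probability.
They and their limit have mean one, so they converge in $L^1$.
\end{proof}

\subsection{A Riccati inequality}

For $v\in C^2$, It\^o's formula shows that the drift of $\Gamma^pv(Y)$ is
\begin{equation}\label{drift0}
\tfrac12\Gamma^p\Big\{v''|Z|^2+2v'\big(pZ\cdot\nabla g-g\big)
+p(p-1)|\nabla g|^2v\Big\}.
\end{equation}
Where $v>0$ we put $w=-v'/v$, so that $v''/v=w^2-w'$. The drift becomes
\begin{equation}\label{drift}
\tfrac12\Gamma^pv(Y)\Big\{\Lambda_p\big(Z,w(Y)\big)-w'(Y)|Z|^2\Big\}.
\end{equation}

Under Condition \ref{C1}, the functions $w\mapsto\Lambda_p(z,w)/|z|^2-w^2$
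are affine, with coefficients bounded uniformly in $|z|\ge1$. Therefore
$H_p$ is locally Lipschitz in $(p,w)$, and $H_p(w)=w^2+O(1+|w|)$. By Dini's
theorem, $\sup_{|z|\ge R}\Lambda_p(z,w)/|z|^2$ decreases to $H_p(w)$ locally
uniformly in $w$ as $R\to\infty$.

\begin{proof}[Proof of Theorem \ref{T1}(1)]
By monotone convergence, $\int dw/(H_p^++2\varepsilon)>\ell$ for some
$\varepsilon>0$. If $w(0)$ is negative enough, the equation
$w'=H_p(w)^++2\varepsilon$ therefore has a finite solution on $[0,\ell]$. Put
$v(y)=\exp(-\int_0^yw)$, which is bounded above and away from zero.

Choose $\tilde p>p$ with $H_{\tilde p}\le H_p+\varepsilon$ on the range of
$w$. For large $|z|$ we then have $\Lambda_{\tilde p}(z,w(y))\le w'(y)|z|^2$
for all $y\in[0,\ell]$. For the remaining $z$ the difference of the two sides
is bounded. By (\ref{drift}), $e^{-Ct}\Gamma_t^{\tilde p}v(Y_t)$ is a
nonnegative local supermartingale for a suitable $C$. Hence
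\[
E\big[(\Gamma_T/\Gamma_t)^{\tilde p}\,\big|\,\F_t\big]\le C,
\]
uniformly in $t$ and in $\xi\in\K_\ell$.

Apply Lemma \ref{deriv} along the segment from $\xi$ to $\bar\xi$, which lies
in $\K_\ell$. Let $\tilde q<q$ be conjugate to $\tilde p$. By H\"older's
inequality, and since $A\in\F_t$ is arbitrary,
\[
|Y_t-\bar Y_t|\le C\,E\big[|\xi-\bar\xi|^{\tilde q}\,\big|\,\F_t\big]^{1/\tilde q}.
\]
Doob's inequality in $L^{q/\tilde q}$ completes the proof.
\end{proof}

\subsection{Optimality of the critical oscillation}

\begin{proof}[Proof of Theorem \ref{T1}(2)]
Since $\ell_*(q)<\infty$ and $H_p$ is locally Lipschitz, we have
$\min H_p>0$. Choose $\vartheta\in(0,1)$ with $\ell_*(q)/\vartheta<\ell$, and an
open interval $I$ of length $\ell_*(q)/\vartheta$ whose closure lies in
$(0,\ell)$. On $I$, let $w$ be the solution of $w'=\vartheta H_p(w)$ that runs
from $-\infty$ to $+\infty$. The function $v=\exp(-\int w)$ is positive and
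bounded on $I$. It tends to zero at both ends, because $\int w\,dw/H_p(w)$
diverges at $\pm\infty$.

Put $G(z,y)=\Lambda_p(z,w(y))/|z|^2-w'(y)$. Near the ends of $I$,
\[
G(z,y)\ge(1-\vartheta)w(y)^2-C(1+|w(y)|)\ge0,\qquad\text{for all }|z|\ge1 .
\]
On compact subintervals the functions $G(z,\cdot)$, $|z|\ge1$, are
equicontinuous, and $\limsup_{|z|\to\infty}G(z,y)\ge(1-\vartheta)\min H_p$.
Choosing $z$ at the points of a fine grid, we obtain $\eta>0$ and, for each
$k\ge0$, a Borel map $z_k:I\to\{|z|\ge2^k\}$ with finitely many values such
that
\begin{equation}\label{feedback}
G(z_k(y),y')\ge0,\qquad\text{for }y,y'\in I,\ |y-y'|\le\eta .
\end{equation}

Fix $Y_0\in I$, let $t_k=T(1-2^{-k})$, and define $Y$ forwards by
$dY=-g(Z)dt+Z\cdot dW$. On $[t_k,t_{k+1})$ the process $Z$ is piecewise
constant. It is reset to $z_k(Y)$ at time $t_k$, and whenever $Y$ has moved by
$\eta$ since the last reset. As $z_k$ is bounded, there are finitely many resets
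in each such interval. From the first exit time $\tau$ of $Y$ from $I$ on, we put
$Z=0$.

We have $|g(z)|\le C|z|^2$ for $|z|\ge1$. So for large $\lambda$ the bounded
process $e^{\lambda Y}$ has drift at least $|Z|^2$, and
$E\int_0^T|Z|^2dt<\infty$. If $Y$ did not exit before $T$, this integral would be
at least $\sum_k4^k(t_{k+1}-t_k)=\infty$. Thus $\tau<T$ almost surely, and $(Y,Z)$
is the solution of (\ref{bsde}) with $\xi=Y_\tau\in\partial I$.

By (\ref{drift}) and (\ref{feedback}), $\Gamma^pv(Y)$ is a local submartingale on
$[0,\tau)$, and it tends to zero at $\tau$. If $\Gamma_T$ were in $L^p$, Doob's
inequality and dominated convergence would give $v(Y_0)\le0$. Hence
$\Gamma_T\notin L^p$.

Finally, for bounded $\zeta$ we have $\xi+s\zeta\in\K_\ell$ when $s$ is small. If
the ratio in (2) were bounded by $C$, Lemma \ref{deriv} would give
$|E[\Gamma_T\zeta]|\le C\|\zeta\|_q$ for all such $\zeta$, and so
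$\Gamma_T\in L^p$.
\end{proof}

\begin{remark}
The exponent can be taken arbitrarily close to $1$ only when the Cole-Hopf
transformation applies asymptotically. If $\nabla g(z)=az+o(|z|)$ for some
$a\in R$, then $H_p(w)=(w-pa)(w-(p-1)a)$, so $\ell_*(q)=\infty$ for all $q>1$.
Otherwise the continuous function
$s\mapsto\limsup|sz-\nabla g(z)|^2/|z|^2$ is bounded below by $c(1+s^2)$ with
$c>0$. Since
\[
\Lambda_p(z,ps)=p^2|sz-\nabla g|^2+p(2sg-|\nabla g|^2),
\]
we get $H_p(ps)\ge\frac c2p^2(1+s^2)$ for large $p$. So $\ell_*(q)\to0$ as
$q\downarrow1$.
\end{remark}

\section{The critical case and Markovian terminal data}

In this section $K$ is given by (\ref{K}) and $p=K/(K-1)$. We write
$e_a(x)=(e^{ax}-1)/a$, with $e_0(x)=x$, and introduce the positive constants
\[
a_0=\frac{\beta-K\alpha}{K^2-1},\qquad a_1=\frac{K\beta-\alpha}{K^2-1},
\qquad \mu=a_0+a_1 .
\]
They satisfy
\begin{equation}\label{a}
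a_0+\beta=Ka_1,\qquad Ka_0+\alpha=a_1 .
\end{equation}
Put $y_*=e_\beta^{-1}(1/a_0)$. Then
\begin{equation}\label{ystar}
\ell-y_*=e_\alpha^{-1}\big(1/(Ka_0)\big).
\end{equation}
Indeed, for $\alpha\beta\neq0$, (\ref{a}) shows that (\ref{ystar}) is the identity
\[
\ell=\frac1\beta\ln\frac{K(K\beta-\alpha)}{\beta-K\alpha}
+\frac1\alpha\ln\frac{K\beta-\alpha}{K(\beta-K\alpha)} .
\]
The right side vanishes at $K=1$, and its derivative in $K$ is the integrand of
(\ref{K}). The case $\alpha\beta=0$ follows by continuity.

\subsection{Comparison with two quadratic drivers}

The driver $\frac a2|z|^2$ has $\Lambda_p(z,w)=(w-pa)(w-(p-1)a)|z|^2$. Let
\[
\bar H(w)=\max_{a\in\{\alpha,\beta\}}(w-pa)(w-(p-1)a).
\]
The two parabolas cross at $w_*=p(p-1)(\alpha+\beta)/(2p-1)$. The one with
$a=\beta$ is the larger to the left of $w_*$, and for $s\ge0$,
\begin{equation}\label{Hbar}
\bar H(w_*-s)=(s+a_0)(s+Ka_1),\qquad \bar H(w_*+s)=(s+Ka_0)(s+a_1).
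\end{equation}

\begin{lemma}\label{point}
If $g$ satisfies Condition \ref{C2} and is $C^1$ in $z$, with $f$ of class $C^1$
in case (b), then $\Lambda_p(z,w)\le\bar H(w)|z|^2$ for all $z$ and $w$.
\end{lemma}

\begin{proof}
After subtracting $w^2|z|^2$, the left side is affine in $w$, and the right side
is the maximum of two affine functions that meet at $w_*$. It is therefore enough
to prove the inequality at $w=w_*$, together with the slope condition
\begin{equation}\label{slope}
(2p-1)\alpha|z|^2\le2(p\,z\cdot\nabla g-g)\le(2p-1)\beta|z|^2 .
\end{equation}

In case (b), $\nabla g=f+k$, where $k=(\nabla f)^*z$ and $|f|,|k|\le C_1|z|$. Then
$p\,z\cdot\nabla g-g=(p-1)z\cdot f+p\,z\cdot k$, which gives (\ref{slope}). Here
$w_*=0$, and the inequality at $w_*$ is $|\nabla g|\le2C_1|z|$.

In case (a), let $\varphi(s)=g(t,sz)$. Then
$\alpha|z|^2\le\varphi''\le\beta|z|^2$ almost everywhere, and
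$p\varphi'(1)-\varphi(1)=\int_0^1(p-1+s)\varphi''(s)ds$. This gives (\ref{slope}).
Next put $G=g-\frac\alpha2|z|^2$, $k=\nabla G$ and $D=\beta-\alpha$. The function
$G$ is convex with $D$-Lipschitz gradient, so by \cite[Theorem 2.1.5]{Nes},
\[
\frac{|k|^2}{2D}\le G\le z\cdot k-\frac{|k|^2}{2D}.
\]
Equivalently, $|2G-z\cdot k|\le z\cdot k-|k|^2/D$. A direct expansion yields
\[
\frac{\Lambda_p(z,w_*)-\bar H(w_*)|z|^2}{p(p-1)}
=-D\Big(z\cdot k-\frac{|k|^2}D\Big)+\frac{\alpha+\beta}{2p-1}(2G-z\cdot k).
\]
This is nonpositive as soon as $|\alpha+\beta|\le(2p-1)D$. Since
$2p-1=(K+1)/(K-1)$, that follows from $K\alpha<\beta$ and $\alpha<K\beta$.
\end{proof}

\subsection{A weak type estimate}

At the critical exponent the function $v$ vanishes at the ends of $[0,\ell]$. The
loss is recovered from the fact that $\Gamma$ can hardly move once $Y$ is near an
end.

\begin{lemma}\label{weak}
Under the assumptions of Lemma \ref{point}, there is $C=C(\alpha,\beta,\ell)$ such
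that $\PP(\sup_t\Gamma_t\ge\lambda)\le C\lambda^{-p}$ for all $\lambda>0$ and
$\xi\in\K_\ell$.
\end{lemma}

\begin{proof}
By (\ref{a}), (\ref{ystar}) and (\ref{Hbar}),
\[
\int_{-\infty}^{w_*}\frac{dw}{\bar H(w)}=y_*,\qquad
\int_{w_*}^{\infty}\frac{dw}{\bar H(w)}=\ell-y_* .
\]
So the solution of $w'=\bar H(w)$, $w(y_*)=w_*$, runs from $-\infty$ to $+\infty$ on
$(0,\ell)$. The function $v(y)=\exp(-\int_{y_*}^yw)$ is $C^2$ and solves
\[
v''+(2p-1)av'+p(p-1)a^2v=0,
\]
with $a=\beta$ to the left of $y_*$ and $a=\alpha$ to the right. Hence it extends to
a $C^2$ function on $[0,\ell]$. Because $|v'/v|\to\infty$ at the two ends, $v$ has a
zero at each, and these zeros are simple by uniqueness for the linear equation. By
Lemma \ref{point} the drift (\ref{drift0}) is nonpositive for $Y\in(0,\ell)$, and by
continuity also at the ends. Thus $\Gamma^pv(Y)$ is a nonnegative supermartingale.

Let $\gamma=|\alpha|\vee|\beta|$, so that $|g|\le\frac\gamma2|z|^2$ and
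$|\nabla g|\le\gamma|z|$. Put
\[
\chi(x)=2\gamma^{-2}(e^{\gamma x}-1-\gamma x),\qquad
\psi(y)=\chi(\ell/2)-\chi(|y-\ell/2|).
\]
Then $0\le\psi\le Cv$ on $[0,\ell]$. As $\chi''-\gamma\chi'=2$, the drift of $\psi(Y)$
is at most $-|Z|^2$. So for every stopping time $\tau\le T$,
\begin{equation}\label{energy}
E\Big[\int_\tau^T|\nabla g(t,Z_t)|^2dt\,\Big|\,\F_\tau\Big]
\le\gamma^2\psi(Y_\tau)\le Cv(Y_\tau).
\end{equation}

Now let $\lambda\ge1$, and let $\tau$ be the first time $\Gamma$ equals $\lambda$. For
$\Gamma$ to reach $2\lambda$, the martingale $\int_\tau^\cdot\nabla g\cdot dW$ must
reach $\ln2$. By Doob's inequality, (\ref{energy}) and optional stopping,
\[
\PP\Big(\sup_t\Gamma_t\ge2\lambda\Big)\le C\,E\big[v(Y_\tau)1_{\{\tau\le T\}}\big]
\le C\lambda^{-p}\max v . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(1)]
Assume first the smoothness required in Lemma \ref{point}. For an event $A$, Lemma
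\ref{weak} gives
\[
E[\Gamma_T1_A]\le\int_0^\infty\min\{\PP(A),C\lambda^{-p}\}d\lambda\le C\,\PP(A)^{1/K}.
\]
Integrating over the level sets of $|\xi-\bar\xi|$, we bound
$E[\Gamma_T|\xi-\bar\xi|]$ by the right side of (\ref{lorentz}). The bound holds for
the density of every terminal value on the segment from $\xi$ to $\bar\xi$, so
(\ref{lorentz}) follows from Lemma \ref{deriv}.

For a general $f$ in case (b), mollify $f$ in $z$ at scale $\varepsilon$ and subtract
the value at $z=0$. The new driver $g_\varepsilon$ satisfies (b) with the same $C_1$,
and $|g_\varepsilon-g|\le2C_1\varepsilon|z|$. Linearizing as in (\ref{lin}),
\[
Y^\varepsilon_0-Y_0=E\Big[\EE\Big(\int b^\varepsilon\cdot dW\Big)_T
\int_0^T(g_\varepsilon-g)(t,Z_t)dt\Big].
\]
The exponentials are bounded in some $L^r$, $r>1$, and $\int_0^T|Z_t|dt$ has all
moments. So $Y_0^\varepsilon\to Y_0$, and (\ref{lorentz}) passes to the limit.

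Lastly, the integral in (\ref{lorentz}) is at most
$\ell^{1-1/K}\|\xi-\bar\xi\|_1^{1/K}$ by Jensen's inequality, and at most
$\frac q{q-K}\|\xi-\bar\xi\|_q$ by Chebyshev's inequality.
\end{proof}

\subsection{Markovian extremal data}

Here $g(z)=\frac12(\alpha z_1^2+\beta z_2^2)$, and we write $Y_0(\xi)$ for the initial
value of the solution. We store a sequence of coin tosses in finer and finer digits of
$W_T$, using the two coordinates in turn. The Brownian motion reveals these digits one
after another, and at each stage one Cole-Hopf transformation applies.

For $r>0$, a continuous function $b:[0,r]\to[0,\ell]$ and $c\in[0,\ell]$, let $y$ solve
\begin{equation}\label{ode}
-\dot y(u)=Ka_1\,e_\beta\big(b(u)-y(u)\big)+Ka_0\,e_\alpha\big(\ell-y(u)\big),
\qquad y(r)=c .
\end{equation}

\begin{lemma}\label{ladder}
Let $y$ and $\bar y$ correspond to $(b,c)$ and $(\bar b,\bar c)$. There are terminal
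values $\xi_m,\bar\xi_m\in\K_\ell$, each a $C_c^\infty$ function of $W_T$, such that
$Y_0(\xi_m)\to y(0)$, $Y_0(\bar\xi_m)\to\bar y(0)$, and for $q\in\{1,K\}$,
\begin{equation}\label{dist}
E|\xi_m-\bar\xi_m|^q\to Ka_1\int_0^re^{-K\mu u}|b(u)-\bar b(u)|^qdu
+e^{-K\mu r}|c-\bar c|^q .
\end{equation}
\end{lemma}

\begin{proof}
\emph{A finite recursion.} Take $m$ large and $\eta=r/m$. For $1\le j\le2m$ define
\[
(\varepsilon_j,\theta_j,x_j,i_j)=
\begin{cases}
(Ka_1\eta,\ \beta,\ b(k\eta),\ 2),& j=2k-1,\\
(Ka_0\eta,\ \alpha,\ \ell,\ 1),& j=2k .
\end{cases}
\]
For $s\in\{0,1\}^{2m}$, let $\Xi(s)=x_j$ if $j$ is the first index with $s_j=1$, and let
$\Xi(0)=c$. Define $\bar\Xi$ likewise from $(\bar b,\bar c)$. If the $s_j$ are
independent and equal to $1$ with probability $\varepsilon_j$, then
$E|\Xi(s)-\bar\Xi(s)|^q$ is a Riemann sum that tends to the right side of (\ref{dist}).

Put $y_{2m}=c$ and
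\[
e_{\theta_j}(y_{j-1})=\varepsilon_je_{\theta_j}(x_j)+(1-\varepsilon_j)e_{\theta_j}(y_j).
\]
All $y_j$ lie in $[0,\ell]$, and
$y_{j-1}=y_j+\varepsilon_je_{\theta_j}(x_j-y_j)+O(\eta^2)$. Two consecutive steps form
an Euler step for (\ref{ode}), up to $O(\eta^2)$. Hence $y_0\to y(0)$ as $m\to\infty$.

\emph{Realization by the path.} Fix $m$. For small $\kappa>0$ put $t_j=T(1-\kappa^{4j})$
and $N_j=\kappa^{1-2j}$. As $\kappa\to0$,
\[
N_j^2(t_j-t_{j-1})\to\infty,\qquad N_j^2(T-t_j)\to0 .
\]
Let $s_j$ be the indicator of the event that the fractional part of $N_jW^{i_j}_{t_j}$ is
less than $\varepsilon_j$. By the first limit, that fractional part is asymptotically
uniform given $\F_{t_{j-1}}$. In particular
$\PP(s_j=1|\F_{t_{j-1}})\to\varepsilon_j$ in $L^\infty$.

Let $Y$ be the solution with terminal value $\Xi(s)$. Let $U_j=\Xi(s)$ if one of
$s_1,\dots,s_j$ equals $1$, and $U_j=y_j$ otherwise. We claim that
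$\|Y_{t_j}-U_j\|_\infty\to0$ as $\kappa\to0$. For $j=2m$ the difference is zero, since
$g(0)=0$. Given $\F_{t_{j-1}}$, the variable $U_j$ is a function of $W^{i_j}_{t_j}$
alone. So the solution on $[t_{j-1},t_j]$ with terminal value $U_j$ is
\[
e_{\theta_j}^{-1}\big(E[e_{\theta_j}(U_j)\,|\,\F_t]\big),
\]
whose density $Z$ has only an $i_j$-th component. Its value at $t_{j-1}$ differs from
$U_{j-1}$ by $o(1)$ in $L^\infty$. The claim follows from (\ref{sup}) by backward
induction, and so $Y_0(\Xi(s))\to y_0$.

\emph{Realization by the endpoint.} Define $\tilde s_j$ like $s_j$, with $W_T$ in place
of $W_{t_j}$. Since $N_j(W_T-W_{t_j})\to0$ in probability, $\PP(\tilde s\ne s)\to0$. By
Theorem \ref{T2}(1), $Y_0(\Xi(\tilde s))\to y_0$. The law of $\tilde s$ tends to the
product law used above. The same statements hold for $\bar\Xi$.

Now $\Xi(\tilde s)$ and $\bar\Xi(\tilde s)$ are Borel functions of $W_T$. Approximate
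them in $L^1$ by $C_c^\infty$ functions with values in $[0,\ell]$, and use Theorem
\ref{T2}(1) once more. A diagonal choice as $m\to\infty$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(2)]
Write the right side of (\ref{ode}) as $F(b,y)$. From (\ref{a}) and (\ref{ystar}),
\[
e^{\beta y_*}=\frac{Ka_1}{a_0},\qquad e^{\alpha(\ell-y_*)}=\frac{a_1}{Ka_0},
\]
and therefore
\[
F(0,y_*)=0,\qquad \partial_yF(0,y_*)=-\mu,\qquad \partial_bF(0,y_*)=a_0 .
\]
We always take $(b,c)=(0,y_*)$, so that $y\equiv y_*$.

First take $(\bar b,\bar c)=(0,\ell)$, and put $\Delta(u)=\bar y(r-u)-y_*$. Since
$\partial_yF(0,\cdot)$ is negative on $[0,\ell]$, $\Delta$ is positive and decays
exponentially. Moreover $\dot\Delta/\Delta=-\mu+O(\Delta)$. Hence
$\bar y(0)-y(0)\ge c_0e^{-\mu r}$, with $c_0>0$ independent of $r$. The limit in
(\ref{dist}) for $q=1$ is $(\ell-y_*)e^{-K\mu r}$. Choosing $r$ so that
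$e^{-K\mu r}=\delta/(1+\ell)$, and then $m$ large, we obtain the first assertion.

Next take $\bar c=y_*$ and $\bar b(u)=se^{\mu u}$ with $s>0$ small. Linearizing
(\ref{ode}),
\[
\bar y(0)-y(0)=a_0\int_0^re^{-\mu u}\bar b(u)du+o(s)=a_0rs+o(s).
\]
By (\ref{dist}), $\|\xi_m-\bar\xi_m\|_K\to s(Ka_1r)^{1/K}$. A Lipschitz constant in
$L^K$ would thus be at least $a_0r/(Ka_1r)^{1/K}$ for every $r$, which is impossible.
\end{proof}

\section{Integrability of the stochastic exponential for systems}

Replacing $Y$ by $C_1Y$, we may assume $C_1=1$. Write $f_t=f(t,Y_t,Z_t)$,
$k_t=Z_t^*Y_t$ and $a=p(p-1)$. Under $\PP$, the drift of $e^{|Y|^2}$ is
\begin{equation}\label{bmo}
e^{|Y|^2}\big(|Z|^2+2|k|^2-2k\cdot f\big)\ge\tfrac12|Z|^2 .
\end{equation}
So for a bounded solution $\int f\cdot dW$ is a $BMO$-martingale, and $\QQ$ is a
probability measure equivalent to $\PP$. Under $\QQ$, the process $B=W-\int f\,dt$ is a
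Brownian motion and $dY=Z\,dB$. In particular $|Y|\le M$ if $|Y_T|\le M$. The density
process of $\PP$ with respect to $\QQ$ is $X=\EE(-\int f\cdot dB)$.

Let $u$ be a $C^1$ function of $\rho=|y|^2$, and let $v=\exp(-\frac12\int u\,d\rho)$. The
$\QQ$-drift of $X^pv(|Y|^2)$ is
\begin{equation}\label{drift2}
\tfrac12X^pv\,\Big\{a|f|^2-u|Z|^2+2pu\,k\cdot f-(2u'-u^2)|k|^2\Big\}.
\end{equation}
We will also use $a+p=p^2$ and the identity
\begin{equation}\label{rho}
2\int_a^\infty\frac{u-a}{u^2(u+p)}\,du=\rho_* .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T3}]
(1) Since $M^2<\rho_*$, by (\ref{rho}) the equation
\[
2u'=\frac{u^2(u+p)}{u-a}
\]
has a finite solution $u>a$ on $[0,M^2]$. For this solution $2u'-u^2=p^2u^2/(u-a)$.
As $|f|\le|Z|$, the bracket in (\ref{drift2}) is at most
\[
-(u-a)\Big(|Z|-\frac{pu|k|}{u-a}\Big)^2\le0 .
\]
So $X^pv(|Y|^2)$ is a $\QQ$-supermartingale, and $E^\QQ[X_T^p]\le v(0)/v(M^2)$.

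(2) It is enough to treat $n=2$. For small $\rho_0,\varepsilon>0$, solve
\[
2u'=\frac{u^2(u+p)}{u-a+\varepsilon},\qquad u(\rho_0)=a .
\]
By (\ref{rho}), $u$ blows up at some $\rho_1<M^2$. Since $\int u\,d\rho$ diverges there,
$v(\rho_1-)=0$. Put $\sigma=(u-a)/(pu)$ on $[\rho_0,\rho_1)$, and $\sigma=0$ below
$\rho_0$. Above $\rho_0$,
\[
\sigma'=\frac{a(u+p)}{2p(u-a+\varepsilon)},\qquad
(\sigma^2)'\le\frac{a(u+p)}{p^2u}\le1 .
\]
So $\sigma$ is Lipschitz, and $\sigma^2\le\rho-\rho_0$ for $\rho\ge\rho_0$. Let $y^\perp$
be the rotation of $y$ by a right angle. Then
\[
\mathbf z(y)=|y|^{-2}\Big(\sigma y+\sqrt{|y|^2-\sigma^2}\;y^\perp\Big),
\qquad\sigma=\sigma(|y|^2),
\]
is a Lipschitz field of unit vectors on $\{\rho_0/2\le|y|^2\le\rho_1\}$, with
$y\cdot\mathbf z(y)=\sigma$.

Start from $|Y_0|^2\in(\rho_0,\rho_1)$ and solve
\[
dY_t=-Z_t|Z_t|dt+Z_tdW_t,\qquad Z_t=\mathbf z(Y_t)/\sqrt{T-t},
\]
until the time $\tau$ when $|Y|^2$ reaches $\rho_1$. Afterwards put $Z=0$. Before $\tau$
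the process $\rho_t=|Y_t|^2$ satisfies
\[
d\rho_t=\frac{1-2\sigma(\rho_t)}{T-t}dt+\frac{2\sigma(\rho_t)}{\sqrt{T-t}}dW_t .
\]
Since $\sigma(\rho_0)=0$, the comparison theorem for one-dimensional SDEs gives
$\rho_t\ge\rho_0$. By (\ref{bmo}), $E\int_0^T|Z|^2dt<\infty$, which forces $\tau<T$. We
have thus constructed a solution of (\ref{system}) with $|Y|\le M$.

For this solution $f=|Z|$ and $k=\sigma|Z|$. The bracket in (\ref{drift2}) equals
\[
(u-a)\Big(1-\frac{(2u'-u^2)(u-a)}{p^2u^2}\Big)|Z|^2\ge0 .
\]
So $X^pv(|Y|^2)$ is a local $\QQ$-submartingale on $[0,\tau)$, which starts from a
positive value and tends to zero at $\tau$. If $X_T$ were in $L^p(\QQ)$, Doob's inequality
and dominated convergence would rule this out.
\end{proof}

\section{Optimal portfolio in incomplete markets}

We finish with the model of \cite[Section 4]{LLQ}, taking constant coefficients. See
Henderson and Liang \cite{HL} for further work on this model.

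\begin{assumption}[the market]
The interest rate is zero. A tradeable asset $S$ and a nontradeable asset $V$ follow
\[
\frac{dS_t}{S_t}=\mu^Sdt+\bar\sigma^Sd\bar W_t,\qquad
\frac{dV_t}{V_t}=\mu^Vdt+\sigma^VdW^V_t+\bar\sigma^Vd\bar W_t,
\]
where $(W^V,\bar W)$ is a Brownian motion generating the filtration, and
$\sigma^V\bar\sigma^S\neq0$.
\end{assumption}

\begin{assumption}[the investor]
The investor has utility $-e^{-\gamma x}$ with $\gamma>0$, trades in $S$ with the
unconstrained admissible strategies of \cite{HIM}, and receives a claim $\xi\in\K_\ell$
at time $T$.
\end{assumption}

Let $\mathcal P(\xi)$ be the indifference price, that is, the amount of cash whose receipt
gives the same maximal utility as the claim. Put $\lambda=\mu^S/\bar\sigma^S$. Let $\PP^0$
be the minimal martingale measure, under which $W^0_t=(W^V_t,\bar W_t+\lambda t)$ is a
Brownian motion.

\begin{theorem}\label{T4}
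Let $K>1$ be the solution of
\[
K-\frac1K+2\ln K=\gamma\ell .
\]
On $\K_\ell$, the price $\mathcal P$ is Lipschitz in $L^q(\PP^0)$ if and only if $q>K$, and
its best H\"older exponent in $L^1(\PP^0)$ is $1/K$. Both statements remain true for the
smaller class of claims $\phi(V_T,S_T)\in\K_\ell$ with $\phi\in C_c^\infty((0,\infty)^2)$.
\end{theorem}

\begin{proof}
By \cite[Theorem 7]{HIM}, the maximal utility from initial wealth $x$ is
$-e^{-\gamma(x+Y_0)}$, where $Y$ is the bounded solution of
\[
dY_t=\Big(\frac\gamma2(Z^V_t)^2+\lambda\bar Z_t-\frac{\lambda^2}{2\gamma}\Big)dt
+Z^V_tdW^V_t+\bar Z_td\bar W_t,\qquad Y_T=\xi .
\]
Pass to $\PP^0$ and subtract the deterministic solution for $\xi=0$. Then $\mathcal P(\xi)$
is the initial value of (\ref{bsde}), driven by $W^0$, with $g(z)=-\frac\gamma2z_1^2$. This
is the driver of Theorem \ref{T2}(2) with $\alpha=-\gamma$ and $\beta=0$. The integrand of
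(\ref{K}) is $(q+1)^2/(\gamma q^2)$, which gives the stated equation for $K$. Finally
$(\ln V_T,\ln S_T)$ is an invertible affine function of $W^0_T$, so the examples of Theorem
\ref{T2}(2) are claims of the stated form. Failure of the Lipschitz property in $L^K$
implies its failure in $L^q$ for all $q\le K$.
\end{proof}

\begin{remark}
A mean-square error in the payoff therefore controls the error in the price, linearly and
uniformly on $\K_\ell$, exactly when $\gamma\ell<\frac32+2\ln2$. The threshold is caused by
the dependence on both assets. For claims on $V_T$ alone, the Cole-Hopf transformation gives
\[
\mathcal P(\xi)=-\frac1{\gamma'}\ln E^{\PP^0}[e^{-\gamma'\xi}],\qquad
\gamma'=\frac{\gamma(\sigma^V)^2}{(\sigma^V)^2+(\bar\sigma^V)^2},
\]
which is Lipschitz in $L^1(\PP^0)$ for every $\ell$.
\end{remark}

\end{document}
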